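# The clique number of decomposable graphs grown by the Christmas tree algorithm with β = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Christmas tree algorithm of Olsson, Pavlenko and Rios grows a junction tree by inserting each new vertex along a percolation cluster with parameter $\alpha$. We ask what the algorithm produces when it is left to run, and whether the graphs turn dense at some value of $\alpha$. We answer this for $\beta=1$, that is, when the selected cluster is never empty. For every fixed $\alpha\in(0,1)$, with probability tending to one, the largest clique of the graph on $n$ vertices has size
$$\frac{(\log n)^2}{(\log\log n)^{\log_2(2/\alpha)+o(1)}}.$$
Thus there is no threshold below $\alpha=1$, at which value the graph is nearly complete. The upper bound rests on showing that the algorithm stretches its own tree enough to keep the clusters small. The lower bound comes from rare subtrees which resist this stretching.

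## 1. Introduction

Random generators of decomposable graphs serve both as proposal mechanisms in Bayesian structure learning and as sources of test instances. In either role the size of the largest clique is a central quantity, since it governs the cost of local computation in the corresponding graphical model, see Lauritzen [1996].

Generators have been suggested by, among others, Markenzon et al. [2008], Şeker et al. [2018] and Ekim et al. [2019], who study the resulting clique sizes by simulation. Limit theorems are available for uniformly drawn graphs of bounded treewidth, see Castellví and Stufler [2023], but there the clique size is imposed in advance.

The Christmas tree algorithm (CTA) of Olsson et al. [2018] adds one vertex at a time. With probability $1-\beta$ the vertex is added in isolation. Otherwise it is inserted along a random subtree of the current junction tree, grown from a uniform root by crossing each link with probability $\alpha$. The algorithm was designed as a proposal kernel, and it has also been used to produce the true graphs in simulation studies, see Elmasri [2022]. Its authors prove that it has full support and tractable transition probabilities, and they describe $\alpha$ as a sparsity parameter. We know of no asymptotic result on its output.

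There are reasons to expect a phase transition in $\alpha$. In a random recursive tree, the percolation cluster of the first node has mean size $\prod_{m<n}(1+\alpha/m)$, which is of order $n^\alpha$. In the copying model of Lambiotte et al. [2016], the graph densifies when the copying probability reaches $1/2$. On the other hand, the CTA splits nodes, and splitting increases distances. This effect is known from the vertex splitting model of David et al. [2009], in a special case of which Stefánsson [2011] proves polynomial volume growth. In that model one node splits at a time, at a rate determined by its degree. In the CTA many nodes may split at once, the rates depend on the whole tree, and the contents of a clique may forbid a split.

We show that for $\beta=1$ the stretching prevails for every fixed $\alpha\in(0,1)$. We also determine the clique number up to a factor $(\log\log n)^{o(1)}$, which is precise enough to show its dependence on $\alpha$. The case $\beta<1$ is not covered.

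Section 2 recalls the algorithm. Section 3 bounds the volume growth of the junction tree, and Section 4 states the result on the clique number. Some consequences are collected in Section 5. Appendix A contains the proofs of the upper bounds and Appendix B that of the lower bound.

## 2. Preliminaries

**Graph theory and notation.** A junction tree has the maximal cliques of a decomposable graph as its nodes, arranged so that the nodes containing any given vertex form a subtree. We speak of *vertices* and *edges* in the graph, and of *nodes* and *links* in the tree. The separator $s_a$ of a link $a$ is the intersection of its two ends. A vertex of a node $x$ is *private* if it lies in no separator at $x$. Distance in the tree is written $\operatorname{dist}$.

Unless otherwise stated, $\beta=1$ and $\alpha\in(0,1)$ is fixed. We put $\varepsilon=1-\alpha$. Positive constants $c,C$ depend only on fixed parameters and may change from line to line. We write *whp* for "with probability tending to one as $n\to\infty$".

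The tree $T_1$ has the single node $\{1\}$, and $T_{m+1}$ is obtained from $T_m$ by Algorithm 1. We let $k_m\le m$ be the number of nodes of $T_m$, $\omega_m$ the size of its largest node, and $\mathcal F_m$ the history up to time $m$.

**Algorithm 1** (Olsson et al. [2018], with $\beta=1$).

1. Draw a root uniformly from $T_m$ and open each link independently with probability $\alpha$. Let $T'$ be the open component of the root. Its nodes are said to be *visited*.
2. Independently for each visited node $x$, let $O$ be the set of open links at $x$ and let $z=\bigcup_{a\in O}s_a$. Draw a subset $q$ of $x\setminus z$ and put $d=z\cup q$. The subset is uniform, except that it is drawn non-empty if $z=s_a$ for some $a\in O$.
3. If $d=x$, then $x$ is *swallowed*: it is replaced by $x\cup\{m+1\}$.
4. If $d\ne x$, then $x$ is *split*: a node $x^+=d\cup\{m+1\}$ is joined to $x$ by a new link. The links in $O$ are transferred to $x^+$. Each closed link $a$ at $x$ with $s_a\subset d$ is *moved* to $x^+$ independently with probability $1/2$.

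Different versions of that paper draw a non-empty $q$ either uniformly, or as a uniform element together with a uniform subset of the remaining elements. Our results hold for both rules. They also hold if $q$ is drawn non-empty whenever $O=\emptyset$, which makes the graphs connected. Under all these conventions, each element of $x\setminus z$ belongs to $q$ with probability at least $1/2$.

Each node of $T_m$ has one *child* in $T_{m+1}$, or two if it is split. This defines descendants and ancestors. Contracting the new links recovers the shape of $T_m$. Hence the descendants of a subtree form a subtree, and two nodes are at least as far apart as their ancestors. An old link keeps its separator, which gains the vertex $m+1$ exactly when the link belongs to $T'$.

**Definition 1** (Intensity). The intensity of $x\in T_m$ is $h_m(x)=\sum_{y}\alpha^{\operatorname{dist}(x,y)}$.

The node $x$ is visited with probability $h_m(x)/k_m$. The intensity is also the expected size of $T'$ when $x$ is the root.

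**Definition 2** (Excess). In a tree with at least two nodes, the excess of $x$ is
$$e(x)=\deg x-2+\mathbf 1\{x\text{ has a private vertex}\}.$$

Every leaf has a private vertex, so $e(x)\ge0$. Further, $\sum_x e(x)\le k_m$.

**Definition 3** (Splittable set). A non-empty set $O$ of links at $x$ is splittable if $\bigcup_{a\in O}s_a\ne x$ and $|x\setminus s_a|\ge2$ for every $a\in O$.

Non-empty subsets of a splittable set are splittable.

**Lemma 1.** *Let $\kappa=\varepsilon^2/5$.*

I) *Given $O\neq\emptyset$, a visited node is split with probability at least $1/2$ if $O$ is splittable, and is swallowed otherwise.*

II) *Almost surely, $k_m\ge\kappa m$ for all large $m$.*

III) *The children of a visited node $x$ have total excess at most $e(x)+\mathbf 1\{O=\emptyset\}$. Swallowing with $O\ne\emptyset$ preserves the excess.*

## 3. Volume growth of the junction tree

By Lemma 1, excess is created only when $T'$ is a single node. At a given node $x$ this has probability $\varepsilon^{\deg x}/k_m$, however large the intensity is. Splits, meanwhile, push the existing excess apart.

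The first theorem quantifies this competition. Its right-hand side shows that nodes of small excess are gradually forgotten. Fix $K$ with
$$(1-\alpha^2)^{-1}<K<(1-\alpha)^{-1}.$$

**Theorem 1.** *Let $\beta=1$, $\alpha,\lambda\in(0,1)$ and $p\in\{1,2\}$. There are $\theta,C>0$ with the following property. Let $m_0<m_1$ and $Q\ge 1$, let $R$ be an $\mathcal F_{m_0}$-measurable subtree of $T_{m_0}$, and let $R_m$ be the subtree of its descendants in $T_m$. Let $\mathcal E$ be the event that $k_m\ge\max(2,\kappa m)$ and $|R_m|\le Q$ for $m_0\le m<m_1$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{x\in R_{m_1}}\exp\Big(\theta\sum_{y\in R_{m_1}}\lambda^{\operatorname{dist}(x,y)}e(y)^p\Big)\,\Big|\,\mathcal F_{m_0}\Big]$$
$$\le CQ\log m_1+C\prod_{y\in R}\Big(1+\min\Big\{1,\frac{CK^{e(y)}}{\log(m_1/m_0)}\Big\}\big(2^{e(y)^p}-1\big)\Big).$$

Taking $R$ to be the whole tree at an early time gives a bound that is uniform over nodes and times.

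**Theorem 2.** *Let $\beta=1$ and $\alpha,\lambda\in(0,1)$. There is $C$ such that whp, for all $m\le n$ and all $x\in T_m$,*
$$\sum_{y\in T_m}\lambda^{\operatorname{dist}(x,y)}(1+\deg y)^2\le C\log n. \tag{1}$$
*In particular, whp all intensities up to time $n$ are $O(\log n)$.*

## 4. The largest clique

We can now state the main result.

**Theorem 3.** *Let $\beta=1$ and $\alpha\in(0,1)$. There is $c>0$ such that for every $\eta>0$, whp*
$$\frac{c\,(\log n)^2}{(\log\log n)^{\log_2(2/\alpha)}\,\log\log\log n}\;\le\;\omega_n\;\le\;\frac{(\log n)^2}{(\log\log n)^{\log_2(2/\alpha)-\eta}}.$$

**Example 1.** For $\alpha=\beta=1$ we have $T'=T_m$ at every step. Once the first link has appeared, every later vertex enters its separator. Hence $n-\omega_n$ is almost surely bounded.

From now on we write
$$M=\log n,\qquad L=\log M,\qquad \rho=\log_2(1/\alpha),$$
so that $\log_2(2/\alpha)=1+\rho$.

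The lower bound is attained by a subtree which we call an *ornament*. A *leaf step* at $x$ is a step in which $T'=\{x\}$ and no link is moved. If $x$ has two vertices and $|d|=1$, a leaf step attaches to $x$ a leaf with two vertices. For a large constant $C_1$ and a small constant $c_0$, put
$$D=\lceil C_1L\rceil,\quad H=\lceil\log_2L\rceil,\quad M'=\frac{c_0M}{H},\quad \nu_\ell=\Big\lceil\min\big\{(M')^{1-2^{-\ell}},\,M'/D^2\big\}\Big\rceil .$$

**Algorithm 2** (Building an ornament). Start from a leaf with two vertices, called the *centre*.

1. By leaf steps with $|d|=1$, grow from the centre a tree with $\nu_\ell$ nodes at level $\ell$, for $0\le\ell\le H$. Spread the nodes of each level as evenly as possible over the previous level. This tree is the *core*.
2. For each core node and each of its two vertices $u$, attach $D$ leaves by leaf steps with $d=\{u\}$.

The ornament is just likely enough to appear somewhere by time $2\lceil\sqrt n\rceil$. Every vertex of a core node lies in so many separators that whp no core node is split before time $n$. The centre then keeps an intensity of order at least $\alpha^HM'/D$, and it gains a vertex at each visit. The height $H$ accounts for the term $\rho$ in the exponent, and the degree $D$ for the term $1$.

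## 5. Applications

The following statements hold whp for $\beta=1$ and each fixed $\alpha\in(0,1)$.

*Sparsity.* A perfect elimination ordering shows that the graph has at most $n\omega_n=o(n\log^2n)$ edges. No fixed $\alpha<1$ therefore gives a positive limiting edge density.

*Cost of inference.* For binary variables, the total size $\sum_x2^{|x|}$ of the clique tables lies between $2^{\omega_n}$ and $n2^{\omega_n}$. It is thus $n^{o(\log n)}$. It also exceeds every fixed power of $n$, however small $\alpha$ is.

*Shape of the tree.* By (1), $k_n\lambda^{\operatorname{diam}T_n}\le C\log n$ for each $\lambda<1$. Hence $\operatorname{diam}(T_n)/\log n$ exceeds any fixed constant, whereas a random recursive tree has logarithmic diameter.

These statements are asymptotic. The constants in the proofs are too weak to give guidance for small $n$.

## 6. Summary

For $\beta=1$ the CTA has no densification threshold in $(0,1)$. Its clique number is $(\log n)^2$ divided by a power of $\log\log n$ whose exponent tends to $\log_2(2/\alpha)$. For $\beta<1$ the algorithm repeatedly redraws all links with empty separator. The new tree then need not contract onto the old one, and our proof does not apply. That case remains open, as does the question whether the number of edges is $O(n)$ for $\beta=1$.

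## Appendix A.

*Proof of Lemma 1.* I) If $|x\setminus s_a|=1$ for some $a\in O$, then $z$ equals $x$ or $s_a$, and $d=x$ in both cases. If $O$ is splittable, then $q$ is either a uniform subset of a non-empty set, or a non-empty subset of a set with at least two elements. It is the whole set with probability at most $1/2$.

II) At least half of the nodes have degree at most two. For $m\ge2$, a root with $O=\emptyset$ is split with probability at least $1/2$. Each step thus increases $k_m$ with conditional probability at least $\varepsilon^2/4$, and the law of large numbers applies.

III) Swallowing preserves the degree and the old private vertices, and the new vertex is private only if $O=\emptyset$. In a split, the two degrees sum to $\deg x+2$. The vertices of $d$ lie in the new separator, so $x^+$ has a private vertex only if $O=\emptyset$. A link whose separator meets $x\setminus d$ stays at $x$, so $x$ acquires no new private vertex. ∎

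**Tokens and weights.** Fix $\lambda$ and $p$, and let each node $x$ carry $e(x)^p$ distinguishable tokens. When $x$ is visited with $O=\emptyset$, we first add $(e+1)^p-e^p\le2e+1$ new tokens, where $e=e(x)$. At every visit, the tokens at $x$ are passed to its children by a fixed local rule, and any surplus is discarded. By Lemma 1 there are always enough tokens.

For a non-empty set $A$ of tokens, let $[A]$ be the smallest subtree carrying them. The *marks* of $x\in[A]$ are the tokens of $A$ at $x$ and the links of $[A]$ at $x$. If $x$ has a marked link, it has at least two marks and degree at least two.

We use two measures of how ready $x$ is to split.

- For a marked link $a$, count the vertices of $x\setminus s_a$ which lie in every other separator at $x$. Let $j(x)$ be the largest such count, capped at $2$. Put $j(x)=0$ if no link is marked.
- Call $O$ *balanced* if $2\le|O|\le\deg x-2$. Let $\pi(x)$ be the probability that $O$ is splittable and balanced when $x$ is the root.

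Put $\xi_0=0$ and $\xi_3=\frac14\log(1/\lambda)$. The positive constants $c_1,c_2,\xi_2,\xi_1,\Delta_2$ will be chosen sufficiently small, in this order. Set $g(0)=g(1)=g(2)=0$, and for $e\ge3$ define
$$\Delta_e=\min\{\log K,\;c_2(1+\alpha)^e\Delta_{e-1}\},\qquad \zeta_e=c_1\Delta_{e-1},\qquad g(e)=\sum_{i=2}^{e-1}\Delta_i .$$
For $0<\delta\le\sqrt\lambda=\exp(-2\xi_3)$, the *weight* of a node $x\in[A]$ with excess $e$ is
$$W(x)=\delta\exp f(x),\qquad f(x)=\begin{cases}-\xi_{j(x)},&e\le2,\\ g(e)-\zeta_e\pi(x),&e\ge3.\end{cases}$$

The numbers $\Delta_e$ are positive and equal $\log K$ for all large $e$. Hence $\inf_e\Delta_e>0$ and
$$c\,\delta K^{e(x)}\le W(x)\le C\delta K^{e(x)}. \tag{2}$$

Let $E\ge3$ be minimal with $c_2(1+\alpha)^E\ge1$. Then $\Delta_e\le\Delta_2$ for $e<E$, and $\Delta_e$ is non-decreasing from $E$ on. So $g$ is the sum of a convex function vanishing at $0$ and a non-decreasing function with values in $[0,E\Delta_2]$. For small enough constants we therefore have
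$$g(e)-\xi_3/2\le f(x)\le g(e),\qquad g(e')+g(e'')\le g(e'+e'')+\xi_3/2. \tag{3}$$

When $x\in[A]$ is visited, define a factor $F_x$ as follows, with $\delta$ held fixed.

- If a marked token at $x$ is discarded, then $F_x=0$.
- If all marks pass to one child $x^*$, then $F_x=W(x^*)/W(x)$.
- Otherwise the marks are *separated*. The new link then becomes marked, and $F_x$ is the product of the weights of the two children, divided by $W(x)$.

By (3) and Lemma 1,
$$F_x\le\exp(-\xi_3)\quad\text{if $O\ne\emptyset$ and the marks are separated}, \tag{4}$$
$$F_x\le\exp\big(g(e+1)-f(x)\big)\quad\text{if }O=\emptyset. \tag{5}$$

**Lemma 2.** *The constants can be chosen so that the following holds for all $A$, all $x\in[A]$ and all $\delta\le\sqrt\lambda$.*

I) *Given that $T'$ reaches $x$ from the root through a specified link, $\mathbb EF_x\le1$.*

II) *Given that $x$ is the root, $\mathbb EF_x\le1-c(1-\alpha^2)^{e(x)}$, unless $[A]=\{x\}$ and $e(x)\le2$.*

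*Proof.* The constants $c,C$ in the displays of this proof do not depend on the five constants being chosen.

*The case $e\ge3$.* Here $4\le\deg x\le e+2$. Call a split *proper* if $O\ne\emptyset$ and both children have degree at least three. Let $P$ be the conditional probability of a proper split.

After a proper split both children have excess at most $e-1$. By (4), for $c_1\le1/2$,
$$F_x\le\max\{\exp(-\xi_3),\,\exp(\zeta_e-\Delta_{e-1})\}\le1-c\Delta_{e-1}.$$
For any other outcome with $O\ne\emptyset$, the same estimate gives $F_x\le1$ unless all marks pass to a child $x^*$ of excess $e$. In that case
$$F_x=\exp\big(\zeta_e(\pi(x)-\pi(x^*))\big). \tag{6}$$
Swallowing keeps splittable sets splittable, so it does not decrease $\pi$.

A splittable balanced $O$ gives a proper split with probability at least $1/8$, since two given closed links both stay at $x$ with probability at least $1/4$. Thus
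$$\mathbb P(O\text{ is splittable and balanced})\le8P. \tag{7}$$

Suppose that $x$ is reached through $a$. There are four kinds of improper splits.

1. $O$ is balanced. By (7), this has probability at most $8P$.
2. $|O|\ge\deg x-1$. Order the links other than $a$ cyclically. If one link is missing from $O$, remove its successor as well. If none is missing, remove two fixed links other than $a$. The result is splittable and balanced, it arises from at most two sets $O$, and its probability is within a constant factor of that of $O$. So this kind has probability at most $CP$.
3. $O=\{a\}$ and some link is moved. Suppose that $t$ links are movable. An improper split must move at least $\deg x-2\ge t-1$ of them, which has probability at most $(t+1)2^{-t}$. Moving exactly one has probability $t2^{-t}$ and is proper. So this kind has probability at most $2P$.
4. $O=\{a\}$ and no link is moved. Then $x^+$ has excess zero, so the node $x^*$ in (6) is $x$ with $a$ replaced by the new link. Splittable sets avoiding $a$ remain splittable. Hence $\pi(x)-\pi(x^*)\le8P$ by (7).

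It follows that
$$\mathbb EF_x\le1-c\Delta_{e-1}P+C\zeta_eP,$$
which is at most $1$ for small $c_1$.

Suppose now that $x$ is the root, so that (7) reads $\pi(x)\le8P$. Let $O'$ be an independent copy of $O$. With probability at least $c(1-\alpha^2)^e$, the sets $O$ and $O'$ are disjoint and have at least two elements each. They are then both balanced. The probability that this happens and one of them is splittable is at most $16P$.

If neither is splittable, then $x$ is swallowed. The new vertex lies in no separator of $O'$, so $O'$ becomes splittable. Therefore
$$\mathbb E\big[\pi(x^*)-\pi(x);\ x\text{ is swallowed},\ O\ne\emptyset\big]\ge c(1-\alpha^2)^e-16P.$$
Using (6) for $O\neq\emptyset$ and (5) for $O=\emptyset$, we obtain
$$\mathbb EF_x\le1-c\Delta_{e-1}P+C\zeta_eP-c\zeta_e(1-\alpha^2)^e+C\varepsilon^e\Delta_e .$$
Since $\varepsilon^e\Delta_e\le c_2(1-\alpha^2)^e\Delta_{e-1}$, part II follows on choosing $c_1$ and then $c_2$ small.

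*The case $e\le2$.* Here $\deg x\le4$. We first show that $F_x\le1$ whenever $O\ne\emptyset$, which gives part I. By (4), it suffices to check that $j(x^*)\ge j(x)$ when all marks pass to $x^*$. This is clear for swallowing.

For a split, let $u$ be a vertex counted for the marked link $a$. If $u\notin d$, then no old link other than $a$ can pass to $x^+$. So $O=\{a\}$, the node $x^+$ has no tokens, and $a$ is parted from the other marks, contrary to assumption. Hence $u\in d$. It lies in the new separator and is still counted at $x^*$.

For part II, let $a$ be a marked link attaining $j=j(x)$.

If $|x\setminus s_a|\ge2$, consider the event that $O=\{a\}$, that $x$ is split, and that no link is moved. On this event the marks are separated or $F_x=0$.

If $|x\setminus s_a|=1$, then $j\le1$. Consider the event that $O$ consists of all links but $a$, that $d$ contains the vertex of $x\setminus s_a$, and that $a$ is not moved. If $x$ is swallowed, the new vertex increases $j$. If $x$ is split, it retains only $a$ and the new link, and it has no private vertex and thus no token. Again the marks are separated or $F_x=0$.

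In both situations the event has probability at least $c$, and on it $F_x\le\exp(\xi_j-\xi_{j+1})$. With (5) this gives
$$\mathbb EF_x\le1-c\big(1-\exp(\xi_j-\xi_{j+1})\big)+\big(\exp(\Delta_2+\xi_j)-1\big).$$
Choosing $\xi_2$, $\xi_1$ and $\Delta_2$ successively small makes the right-hand side less than $1$ for $j=0,1,2$. ∎

*Proof of Theorem 1.* Define $\gamma\in(0,1)$ by $K^{-\gamma}=1-\alpha^2$. For a small $c_3$, a large $C_2$ and a small initial value $\theta_{m_0}\le1$, let
$$\delta_m=\big(\lambda^{-\gamma/2}+c_3\log(m_1/m)\big)^{-1/\gamma},\qquad \theta_{m+1}=\theta_m\exp(-C_2\delta_{m+1}/m).$$
Then $\delta_m$ increases to $\delta_{m_1}=\sqrt\lambda$. Since $1/\gamma>1$, the sum $\sum_m\delta_{m+1}/m$ is bounded uniformly in $m_0$ and $m_1$. Hence $\theta_{m_1}$ is bounded below by a positive constant.

Let $w_m(A)=\prod_{x\in[A]}\min\{1,\delta_m\exp f(x)\}$ and
$$Z_m=\sum_{A\ne\emptyset}\theta_m^{|A|}\,w_m(A),$$
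where the sum is over sets of tokens in $R_m$. We claim that, whenever $k=k_m\ge\max(2,\kappa m)$,
$$\mathbb E[Z_{m+1}\mid\mathcal F_m]\le Z_m+C|R_m|/k. \tag{8}$$

Write $\delta=\delta_{m+1}$. Let $U(A)$ be the set of $x\in[A]$ with $\delta_m\exp f(x)<1$, and put
$$v(A)=\theta_{m+1}^{|A|}\prod_{x\in U(A)}\delta\exp f(x)=\theta_{m+1}^{|A|}\,w_m(A)\,(\delta/\delta_m)^{|U(A)|}.$$

*Sets of old tokens.* The contribution of such a set $A$ to $Z_{m+1}$ is at most $v(A)\prod_{x\in U(A)}F_x$, where $F_x=1$ for unvisited nodes. Each $F_x$ depends only on the outcome at $x$. Given that outcome, the branches beyond $x$ evolve independently. We may thus take expectations inwards towards the root, using Lemma 2 I at the other nodes and Lemma 2 II at the root. The expected contribution is at most
$$v(A)\Big(1-\frac ck\sum_{y\in U(A)}(1-\alpha^2)^{e(y)}\Big). \tag{9}$$
There are at most $15|R_m|$ sets excluded in Lemma 2 II. By (5), the bound (9) holds for each of them up to an additive error $C/k$.

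*Sets containing new tokens.* These arise only if $T'=\{y\}$ for some $y\in R_m$, which has probability at most $\varepsilon^{e}/k$, where $e=e(y)$. They have the form $A\cup B$, with $A$ old and $B\ne\emptyset$ new. If $K\varepsilon(1+\theta_{m_0})^2<1$, then
$$\frac{\varepsilon^{e}}k\sum_{B\neq\emptyset}\theta_{m+1}^{|B|}\le\frac{\varepsilon^e}{k}\,\theta_{m+1}(2e+1)(1+\theta_{m+1})^{2e}\le\frac{C\theta_{m+1}K^{-e}}k .$$
By (2), the children of $y$ contribute a factor at most $\min\{1,C\delta K^{e}\}$ to $w_{m+1}(A\cup B)$. We distinguish four cases.

1. $A=\emptyset$. The total expected contribution is at most $C|R_m|/k$.

2. $y\in U(A)$. By (2), the expected contribution is at most $C\theta_{m_0}K^{-e}v(A)/k$. Since $K^{-1}<1-\alpha^2$, these terms cancel at most half of the loss in (9) if $\theta_{m_0}$ is small.

3. $y\in[A]\setminus U(A)$. Then $K^{-e}\le C\delta$, and $y$ carries a token $\tau$. The expected contribution is at most $C\delta\,v(A\cup\{\tau\})/k$.

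4. $A\ne\emptyset$ and $y\notin[A]$. Consider the path from $[A]$ to $y$. Its first node carries a token of $A$ or has degree at least three, so it carries a token in either case. Let $y'$ be the last node before $y$ on the path that carries a token, and let $\tau$ be any token at $y'$. Suppose that $\ell$ nodes lie strictly between $y'$ and $y$. They have degree two and weight at most $\sqrt\lambda$. Marking more links cannot increase a weight, so the expected contribution is at most
$$C\delta\lambda^{\ell/2}\,v(A\cup\{\tau\})/k .$$
Given $y'$ and $\ell$, there are at most $\deg y'\le3e(y')^p$ choices of $y$. Sum over $y$ and average over the $e(y')^p$ tokens at $y'$. The result is at most $C\delta\,v(A\cup\{\tau\})/k$ for each token $\tau$.

A pair $(A',\tau)$ with $\tau\in A'$ equals $(A\cup\{\tau\},\tau)$ for at most two sets $A$. Cases 3 and 4 therefore contribute at most $C\delta\sum_A|A|v(A)/k$ in total. Since $\kappa m\le k\le m$, we obtain
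$$\mathbb E[Z_{m+1}\mid\mathcal F_m]\le\frac{C|R_m|}k+\sum_Av(A)\exp\Big(\frac{C\delta|A|}m-\frac cm\sum_{y\in U(A)}K^{-\gamma e(y)}\Big).$$

For $y\in U(A)$, (2) gives $K^{-\gamma e(y)}\ge c\delta_m^\gamma$, while $\log(\delta/\delta_m)\le Cc_3\delta_m^\gamma/m$. So for small $c_3$ and large $C_2$, each summand is at most $\theta_m^{|A|}w_m(A)$. This proves (8), and hence
$$\mathbb E[\mathbf 1_{\mathcal E}Z_{m_1}\mid\mathcal F_{m_0}]\le Z_{m_0}+CQ\log m_1 .$$

To bound $Z_{m_0}$, keep in $w_{m_0}(A)$ only the factors of nodes that carry a token of $A$. By (2) and $\delta_{m_0}\le C/\log(m_1/m_0)$, the sum is at most the product in the theorem.

Finally, (3) gives $w_{m_1}(A)\ge\lambda^{|[A]|}$. Perform bond percolation with parameter $\lambda$ on $R_{m_1}$, and let $N$ be the number of tokens in the cluster of $x$. With expectations taken over this percolation only, Jensen's inequality gives
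$$(1+\theta_{m_1})^{\mathbb EN}\le\mathbb E(1+\theta_{m_1})^N\le1+\sum_{A\ne\emptyset}\theta_{m_1}^{|A|}\lambda^{|[A]|-1}\le1+Z_{m_1}/\lambda .$$
Since $\mathbb EN=\sum_y\lambda^{\operatorname{dist}(x,y)}e(y)^p$ and $x$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* For $m\le\sqrt M$ the sum in (1) is at most $(3m)^2\le9M$. For larger $m$, apply Theorem 1 with $p=2$, $m_0=\lfloor\sqrt M\rfloor$, $m_1=m$, $R=T_{m_0}$ and $Q=n$. By Lemma 1, the events $\mathcal E$ hold whp for all $m\le n$ simultaneously. The product is at most $2^{m_0^2}\le n$. Markov's inequality at level $n^3$ and a union bound over $m$ show that whp
$$\sum_y\lambda^{\operatorname{dist}(x,y)}e(y)^2\le CM$$
for all these $m$ and all $x\in T_m$.

Let $N_\ell$ be the number of nodes at distance $\ell$ from $x$. Then
$$N_{\ell+1}\le\mathbf 1\{\ell=0\}+\sum_{\operatorname{dist}(x,y)=\ell}(1+e(y)).$$
Multiplying by $\lambda^{\ell+1}$ and summing gives, for every $r\le\infty$,
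$$(1-\lambda)\sum_{\ell\le r}\lambda^\ell N_\ell\le2+\sum_{\operatorname{dist}(x,y)\le r}\lambda^{\operatorname{dist}(x,y)}e(y). \tag{10}$$
Now (1) follows from $e\le e^2$ and $(1+\deg y)^2\le2e(y)^2+18$. ∎

*Proof of the upper bound in Theorem 3.* Fix $\eta\in(0,1)$. Let $r=O(\log L)$ be the least integer with $\alpha^{r/2}\le L^{-1-\rho}$. Choose a constant $\lambda\in(\sqrt\alpha,1)$ so close to $1$ that $\lambda^{-r}\le CL^\eta$. Write $x_t$ for the ancestor of a node $x$ at time $t$, and put
$$X(x)=\sum_{\operatorname{dist}(x,y)\le r}\lambda^{\operatorname{dist}(x,y)}e(y).$$

*Step 1: clique sizes and intensities.* If $x$ is visited, the sum of $2^{|x'|}$ over its children $x'$ is at most $2\cdot2^{|x|}$. Hence
$$\sum_{x\in T_m}2^{|x|}\exp\Big(-\sum_{t<m}h_t(x_t)/k_t\Big)$$
is a non-negative supermartingale started at $2$. It ever exceeds $n$ with probability at most $2/n$. So whp, for all $m$ and all $x\in T_m$,
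$$|x|\log2\le M+\sum_{t<m}h_t(x_t)/k_t. \tag{11}$$
Each summand is at most $1$, and whp it is at most $CM/t$ for $\sqrt M\le t\le n$. In particular, whp all nodes up to time $n$ have at most $CM^2$ vertices.

*Step 2: the number of descendants.* Let $b=\lceil\exp\sqrt M\rceil$ and $Q_0=\exp(M^{2/3})$. We claim that whp, for all $b\le m\le n$, each $x\in T_m$ has at most $Q_0$ descendants at time $\min(2bm,n)$. Stop the process if (1), the bound $k_t\ge\kappa t$ or the bound $CM^2$ on clique sizes fails.

Let $V_t$ be the number of vertices in the union of the descendants of $x$ at time $t$. These descendants form a subtree of a junction tree, so their number is at most $V_t$. The variable $V_t$ increases by one exactly when a descendant is visited. For this to happen, either the root is a descendant or $T'$ contains one of the original links at $x$.

By (1), the variable $Y_t=V_t+\lceil CM^2\rceil$ thus increases with probability at most $Y_t/(\kappa t)$. As is standard for Pólya urns, consider the rising product $Y_t(Y_t+1)\cdots(Y_t+J-1)$, here with $J=\lceil M\rceil$. Its mean grows by a factor at most $1+J/(\kappa t)$ per step. By Markov's inequality, the probability that $Y_t$ exceeds $Q_0$ by time $\min(2bm,n)$ is at most
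$$(CM^2b^C/Q_0)^J\le n^{-3}.$$
A union bound over $m$ and $x$ proves the claim.

Let $\mathcal G_t\in\mathcal F_t$ be the event that, up to time $t$, the bound (1) holds, $k_m\ge\kappa m$ for $m\ge\sqrt M$, and the bound on descendants holds. Then $\mathcal G_n$ holds whp.

*Step 3: $X$ along a line of ancestors.* Let $b^2\le m_1\le n$ and $m_0=\lfloor m_1/b\rfloor$, so that $b\le m_1/m_0\le2b$. Assume $\mathcal G_{m_0}$, fix $x\in T_{m_0}$, and let $R$ be the ball of radius $r$ around $x$. By (1),
$$|R|+\sum_{y\in R}e(y)^2\le CML^\eta .$$

Apply Theorem 1 with $p=1$ and $Q=CML^\eta Q_0$. A node with $(2K)^{e(y)}\le M^{1/4}$ contributes at most $1+CM^{-1/4}$ to the product. Every other node has $e(y)\ge cL$ and contributes at most $2^{e(y)}\le\exp(Ce(y)^2/L)$. The ball of radius $r$ around a descendant $x'\in T_{m_1}$ of $x$ lies in $R_{m_1}$. Summing over the at most $Q_0$ such descendants gives
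$$\mathbb E\Big[\mathbf 1_{\mathcal G_{m_1}}\sum_{x'}\exp(\theta X(x'))\,\Big|\,\mathcal F_{m_0}\Big]\le\exp(CML^{\eta-1}). \tag{12}$$

For $b^2\le m\le n$, let $I(m)$ be the set of numbers $\lfloor m/b^i\rfloor$, $i\ge0$, that are at least $b^2$. It has at most $\sqrt M$ elements. Iterating (12) along $I(m)$ yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G_m}\sum_{x\in T_m}\exp\Big(\theta\sum_{t\in I(m)}X(x_t)\Big)\Big]\le n\exp(CM^{3/2}L^{\eta-1}).$$
By Markov's inequality and a union bound, whp $\sum_{t\in I(m)}X(x_t)\le CM^{3/2}L^{\eta-1}$ for all such $m$ and all $x\in T_m$. Consequently, for every $x\in T_n$,
$$\sum_{t=b^2}^{n-1}\frac{X(x_t)}t\le2\int_{b^2}^nX(x_{\lfloor u\rfloor})\frac{du}u=2\int_{n/b}^n\sum_{t\in I(\lfloor u\rfloor)}X(x_t)\frac{du}u\le CM^2L^{\eta-1}. \tag{13}$$

*Step 4: from $X$ to the intensity.* Consider a node $x$ at a time $t\le n$ when (1) holds, with $N_\ell$ as in (10). By the Cauchy–Schwarz inequality,
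$$N_{\ell+1}\le\sum_{\operatorname{dist}(x,y)=\ell}\deg y\le\big(N_\ell\,CM\lambda^{-\ell}\big)^{1/2}.$$
Since $N_0=1$, induction gives $N_\ell\le(CM)^{1-2^{-\ell}}\lambda^{-\ell}$.

Put $\ell_0=(1-\eta)\log_2L$, and divide $h_t(x)=\sum_\ell\alpha^\ell N_\ell$ into three ranges.

- The terms with $\ell\le\ell_0$ sum to at most $CM\exp(-L^\eta)$.
- By (1), the terms with $\ell>r$ sum to at most $(\alpha/\lambda)^rCM\le CML^{-1-\rho}$.
- By (10), the remaining terms sum to at most $C\alpha^{\ell_0}\lambda^{-r}(1+X(x))$.

Thus
$$h_t(x)\le CML^{-1-\rho}+CL^{-(1-\eta)\rho+\eta}\,(1+X(x)).$$
Insert this in (11) for $t\ge b^2$ and use (13). The times $t<b^2$ contribute at most $CM^{3/2}$. We conclude that whp
$$\omega_n\le CM^2L^{-1-\rho+(\rho+2)\eta}.$$
Since $\eta$ is arbitrary, the upper bound follows. ∎

## Appendix B.

*Proof of the lower bound in Theorem 3.* Let $n_0=\lceil\sqrt n\rceil$. By Lemma 1, Theorem 2 and (11), whp
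$$k_m\ge\kappa m,\qquad h_m(x)\le CM,\qquad|x|\le CM^2 \tag{14}$$
for all $n_0\le m\le n$ and all $x\in T_m$. All estimates below are made up to the first failure of (14).

*Step 1: the cost of an ornament.* Start at a node of degree at most two, and perform $\lceil CL\rceil$ leaf steps, each at the node containing the vertex added by the previous one. At a node $x$ we require $1\le|d|\le3|x|/4$ if $|x|\ge10$, and $|d|=1$ otherwise.

Each requirement is met with probability bounded below. In the first case this follows from Markov's inequality, since $\mathbb E|q|\le(|x|+1)/2$. A size of at least $10$ shrinks by a factor $0.85$ or better, so by (14) we end at a leaf with two vertices. From this leaf we follow Algorithm 2.

A prescribed step at a node $y$ has probability at least $c(\varepsilon/2)^{\deg y}/k_m$. Hence the $i$th prescribed step has probability at least $\sigma_i/k_m$, for deterministic numbers $\sigma_i\le1$ satisfying
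$$\sum_i\big(\log(1/\sigma_i)+8L\big)\le CL^2+C\sum_{y\in\text{core}}(\deg y)^2 .$$
Here the degrees are those in the finished ornament. We used that at most $\deg y$ steps are made at $y$, and that $\deg y\ge D\ge L$.

The definition of $\nu_\ell$ gives $\nu_\ell D^2\le2M'$ and $\nu_{\ell+1}^2/\nu_\ell\le4M'$. Each level therefore contributes at most $CM'$ to the sum of squared degrees. For small $c_0$ and large $n$ we get
$$\sum_i\big(\log(1/\sigma_i)+8L\big)\le CL^2+CHM'\le M/3. \tag{15}$$
In particular, there are fewer than $M$ prescribed steps.

*Step 2: an ornament appears.* At time $n_0$, choose $S_0=\lfloor\kappa n_0/2\rfloor$ nodes of degree at most two. Call each of them, together with its descendants, a *site*. Let $S_i=\lfloor S_{i-1}\sigma_iM^{-7}\rfloor$. By (15), $S_i\ge cn^{1/6}$ for all $i$.

Divide time into phases of $\lfloor n_0M^{-6}\rfloor$ steps, one phase for each prescribed step. All phases end before time $2n_0$. A site *passes* phase $i$ if it is visited exactly once during the phase, and by the $i$th prescribed step. Suppose that $S_{i-1}$ chosen sites have passed all earlier phases. We show that at least $S_i$ of them pass phase $i$, except with probability $O(M^{-4})$.

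A site that has undergone only prescribed steps has at most $M$ nodes. By (14), the probability that it is visited during the rest of the phase is at most $CM^{-4}$. By Markov's inequality, at least half of the chosen sites stay unvisited throughout the phase, except with probability $O(M^{-4})$.

While half of them are unvisited, each step is the prescribed step of some unvisited site with conditional probability at least $S_{i-1}\sigma_i/(4n_0)$. Comparison with a binomial variable of mean at least $MS_i/5$ shows that at least $2S_i$ sites receive their prescribed step, except with probability $O(M^{-4})$. Among the first $2S_i$ of these, the expected number visited again during the phase is $O(S_iM^{-4})$. So at least $S_i$ sites pass, again except with probability $O(M^{-4})$.

There are fewer than $M$ phases. Hence whp a finished ornament is present at the end of the last one.

*Step 3: the core survives.* Fix one such ornament. Say that it *fails* when a core node is split, or when a core node gains a vertex lying in fewer than $\alpha D/2$ of its separators. Until failure, every vertex of a core node lies in at least $\alpha D/2$ separators at that node.

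The core has at most $M$ nodes. By (14), the expected number of steps that visit it before failure and before time $n$ is at most $CM^3$. So whp there are fewer than $M^4$ such steps.

During the first $M^4$ of them, a core node has at most $M^4+2$ vertices. It can be split only if, for one of its vertices, all links whose separators contain that vertex are closed. At a visit this has probability at most $(M^4+2)\varepsilon^{\alpha D/2}$. The node has at least $2D$ links, so by Chernoff's bound fewer than $\alpha D/2$ are open with probability at most $\exp(-cD)$. Both estimates remain valid given the link through which the node is reached.

The probability of failure by time $n$ is therefore at most
$$o(1)+M^5\big((M^4+2)\varepsilon^{\alpha D/2}+\exp(-cD)\big),$$
which tends to zero if $C_1$ is large.

*Step 4: the centre grows.* Until failure, the shape of the core and the degrees of its nodes are unchanged. Since $2^H\ge L$, we have $\nu_H\ge M'/D^2$. At least $2D\nu_H$ nodes lie at distance $H+1$ from the centre, so its intensity is at least
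$$h^*=\frac{2\alpha^{H+1}M'}{D}\ge\frac{cM}{L^{1+\rho}\log L}.$$
At each time $m$ with $2n_0\le m<n$ before failure, the centre is thus visited with conditional probability at least $h^*/m$. These lower bounds sum to at least $h^*M/3$. By Chernoff's bound and Step 3, whp the centre is visited at least $h^*M/4$ times and is swallowed each time. Hence whp
$$\omega_n\ge\frac{cM^2}{L^{1+\rho}\log L}.\qquad∎$$
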